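# On the Existence of Optimal Solutions of Infinite-Horizon Control Problems for Generic Summable Discount Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study infinite-horizon control problems that satisfy Filippov–Cesari conditions on bounded time intervals. The running cost is discounted at a nonnegative summable rate, so the weight of the distant future stays positive and may be arbitrarily close to one. With no assumption at infinity, we prove that for all rates outside a meagre set the lower limit of the partial costs attains its infimum whenever this infimum is finite. Consequently, a problem with a pair of bounded regret has a weakly overtaking optimal solution for a generic rate, without convexity in the state or a turnpike property. For autonomous systems on a compact set that are controllable in bounded time and locally in small time, every convex discount factor that approaches its limit slowly enough gives such a solution from every initial state. For the upper limit, the proper and improper Lebesgue integrals, and overtaking optimality, generic existence can fail even in a linear problem.

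**Keywords** Infinite-horizon optimal control · Existence of an optimal solution · Weakly overtaking optimality · Discount rate · Baire category

## 1 Introduction

On a bounded interval, the compactness and convexity conditions of Filippov and Cesari guarantee an optimal solution [1]. On the half-line they do not, even if the value is finite, because a minimizing sequence may postpone a gain until it disappears in the limit. Gale's cake-eating problem [2] is the standard example. This paper shows that the failure is exceptional with respect to the weights given to different times.

Bogusz [3] proves existence for costs given by a Lebesgue integral and by an improper integral, assuming that the integrand has a suitable minorant. She closes by suggesting the study of lower and upper limits of integrals. Balder's theorem [4] requires strong uniform integrability of the negative parts of the integrands. Dmitruk and Kuz'kina [5] and Besov [6] replace this by the tail condition

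$$\liminf_{S\to\infty}\ \inf_{T>S}\ \inf_{(x,u)}\int_S^T F(t,x(t),u(t))\,dt\ \ge 0, \tag{1}$$

where $F$ is the running cost. Each of these hypotheses says that almost nothing can be gained in the distant future.

When costs diverge, one looks for overtaking or weakly overtaking optimal solutions. The classical results assume convexity and a unique optimal steady state [2, 7, 8]. Nonconvex problems have been treated through turnpike properties, which Zaslavski [9] proved to be generic for classes of variational problems. There the integrand is perturbed as a function of the state.

We keep the dynamics, the constraints and $F$ fixed, and multiply $F$ by $\exp(-\int_0^t r)$, where $r\ge0$ is summable. Such a factor never creates condition (1), and the cost need not be lower semicontinuous. Our main result, Theorem 5.1, uses only hypotheses on bounded intervals:

*For a generic summable rate $r$, the lower-limit problem has an optimal solution if and only if its value is finite.*

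We use this theorem and its method to obtain weakly overtaking optimal solutions of nonconvex, time-dependent problems that have a pair of bounded regret. For controllable autonomous systems we replace "generic" by a condition of slow convex decay. The upper limit behaves differently. With bounded partial costs, it may be unattained for every summable rate. If the problem is also convex, it is attained for a dense set of rates, but this set can be meagre.

Perturbing a functional so that it attains its minimum goes back to Bishop and Phelps [10]; see [11] for a porosity version. Those principles concern closed sets or lower semicontinuous functionals. Our substitute for semicontinuity is that a short pulse in the discount rate adds a small multiple of one partial cost to the criterion. Controlling a lower limit by combinations of the terms of the sequence recalls the method of Simons [12].

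Section 2 states the problem and gives a motivating example. Section 3 recalls the lower closure theorem, and Sect. 4 describes the dependence of the cost on the rate. The main theorem is proved in Sect. 5. Section 6 treats weakly overtaking optimality, and Sect. 7 treats the upper limit.

## 2 Motivation

Consider the control system

$$\begin{cases}\dot x(t)=f(t,x(t),u(t)) & \text{for a.e. } t\in[0,\infty[,\\ x(0)=a,\\ x(t)\in A(t)&\text{for } t\in[0,\infty[,\\ u(t)\in U(t,x(t))&\text{for a.e. } t\in[0,\infty[.\end{cases}\tag{P}$$

Here $A:[0,\infty[\,\rightrightarrows\mathbb R^n$ and $U:\operatorname{Gr}A\rightrightarrows\mathbb R^m$ have nonempty values. The functions $f$ and $F$ map $[0,\infty[\times\mathbb R^n\times\mathbb R^m$ to $\mathbb R^n$ and $\mathbb R$, respectively. The initial state ranges over a nonempty compact set $X_0\subset A(0)$, possibly a single point.

Let $\Omega(a)$ be the set of pairs $\gamma=(x,u)$ that satisfy (P), with $x$ locally absolutely continuous and $u$ measurable. We assume that $\Omega(a)\ne\emptyset$ for $a\in X_0$, and put

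$$\Omega=\bigcup_{a\in X_0}\Omega(a),\qquad F_\gamma(t)=F(t,x(t),u(t)),\qquad G_\gamma(T)=\int_0^TF_\gamma(t)\,dt .$$

**The following assumptions hold throughout the paper.**

- **(A1)** The graphs $\operatorname{Gr}A$ and $\operatorname{Gr}U$ are closed.
- **(A2)** For each $t$, the multifunction $U(t,\cdot)$ is bounded on bounded sets.
- **(A3)** The function $f$ is measurable in $t$ and continuous in $(x,u)$. For each $T$ there are $g_T\in L^1(0,T)$ and $c_T\ge0$ with $|f(t,x,u)|\le g_T(t)+c_T|x|$ on $\operatorname{Gr}U$ for $t\le T$.
- **(A4)** The function $F$ is measurable in $t$ and continuous in $(x,u)$.
- **(A5)** The sets $Q(t,x)=\{(\zeta,f(t,x,u)):u\in U(t,x),\ \zeta\ge F(t,x,u)\}$ are convex.
- **(A6)** There is a locally summable $\psi$ with $|F_\gamma|\le\psi$ a.e. for every $\gamma\in\Omega$.

The first five are conditions (I1)–(I5) of [3]. None of the six restricts the behavior at infinity.

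A *rate* is an element of $\mathcal R=\{r\in L^1(0,\infty):r\ge0\}$. This is a complete separable metric space under the $L^1$ norm $\|\cdot\|$, and $B(r,s)$ denotes an open ball in it. A property holds for *generic* $r$ iff it holds outside a meagre set. By Baire's theorem, it then holds for some rates of arbitrarily small norm. Put

$$w_r(t)=\exp\Big(-\int_0^tr\Big),\qquad J_r^T(\gamma)=\int_0^Tw_rF_\gamma\,dt,$$

$$\underline J_r=\liminf_{T\to\infty}J_r^T,\qquad \overline J_r=\limsup_{T\to\infty}J_r^T .$$

**Definition 2.1** For a given rate $r$, a pair $\gamma^*\in\Omega(a)$ is

1. *lower-limit optimal* iff it minimizes $\underline J_r$ on $\Omega(a)$ with a finite value, and *upper-limit optimal* iff the same holds for $\overline J_r$;
2. *almost strongly optimal* [3] iff $\lim_TJ_r^T(\gamma^*)$ is finite and minimal among the pairs of $\Omega(a)$ for which this limit exists in $[-\infty,\infty]$;
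3. *classical optimal* [3] iff the same holds for the Lebesgue integral $\int_0^\infty w_rF_\gamma\,dt$;
4. *weakly overtaking optimal* [8] iff $\liminf_T\,(J_r^T(\gamma^*)-J_r^T(\gamma))\le0$ for all $\gamma\in\Omega(a)$, and *overtaking optimal* iff this holds with the upper limit.

**Example 2.1** Let $\dot x=u$, $|u|\le1$, $x\in[0,1]$, $a=0$ and $F=u^2-u$. This is a cake-eating problem. Write $w=w_r$ and $u_0=\frac12(1-w(\infty)/w)$. Then

$$J_r^T(\gamma)=\int_0^Tw\,(u-u_0)^2dt-\int_0^Twu_0^2\,dt-w(\infty)x(T).$$

Suppose that $d=1-\int_0^\infty u_0>0$, as happens for $r=0$. Every pair then satisfies

$$\underline J_r(\gamma)>-\int_0^\infty wu_0^2\,dt-w(\infty).$$

The controls $u_0+(d/N)\mathbf 1_{[0,N]}$ have convergent costs that approach this bound as $N\to\infty$. So no pair is optimal in any sense of Definition 2.1.

**Remark 2.1** If $w_rF$ satisfies (1), then so does $F$. Indeed, $1/w_r$ is nondecreasing and bounded, and

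$$\int_S^TF_\gamma=\frac1{w_r(S)}\int_S^Tw_rF_\gamma+\int_S^T\Big(\int_t^Tw_rF_\gamma\Big)\,d\Big(\frac1{w_r}\Big)(t).$$

Thus a problem that violates the tail condition of [5, 6] violates it for every summable rate.

## 3 Lower Closure

The next theorem is a form of the classical lower closure theorem [1, 3]. We include the proof of the version we need.

**Theorem 3.1** *Every sequence $\gamma_k=(x_k,u_k)$ in $\Omega$ has a subsequence for which there are a pair $\gamma=(x,u)\in\Omega$ and a function $\zeta$ such that $x_k\to x$ locally uniformly, $F_{\gamma_k}\to\zeta$ weakly in each $L^1(0,T)$, and $F_\gamma\le\zeta$ a.e.*

*Proof* By Gronwall's lemma, (A3) and (A6), the functions $(F_{\gamma_k},\dot x_k)$ have a common locally summable bound. The Dunford–Pettis theorem and a diagonal argument give a subsequence along which $x_k\to x$ locally uniformly and $(F_{\gamma_k},\dot x_k)\to(\zeta,\dot x)$ weakly on bounded intervals. Clearly $x(0)\in X_0$ and $x(t)\in A(t)$.

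For a.e. $t$, assumptions (A1)–(A4) show that the sequence $(F_{\gamma_k}(t),\dot x_k(t))$ is bounded and has all its cluster points in $Q(t,x(t))$. Its distance from this closed convex set therefore tends to zero. By Mazur's lemma, on each bounded interval suitable convex combinations of tails of the sequence converge a.e. to $(\zeta,\dot x)$. Hence $(\zeta(t),\dot x(t))\in Q(t,x(t))$ a.e. The measurable selection theorem [13, Theorem 2J], applied as in the proof of [3, Theorem 7.6], provides $u$. □

We call such a $\gamma$ a *limit pair* of the sequence. Along the subsequence,

$$\int_S^Tw_rF_\gamma\,dt\le\lim_k\int_S^Tw_rF_{\gamma_k}\,dt\qquad(0\le S\le T,\ r\in\mathcal R).\tag{2}$$

Fix $a$, $r$ and an unbounded set $\mathcal T\subset[0,\infty[$. Let $\underline J{}^{\mathcal T}_r$ be the lower limit of $J_r^T$ along $\mathcal T$, and suppose that its infimum $V$ on $\Omega(a)$ is finite. For $j\in\mathbb N$, call $T\in\mathcal T$ a *$j$-checkpoint* iff $T\ge j$ and there is $\delta>0$ such that

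$$\gamma\in\Omega(a),\quad \underline J{}_r^{\mathcal T}(\gamma)<V+\delta\quad\Longrightarrow\quad J_r^T(\gamma)\le V+1/j .$$

**Theorem 3.2** *If $j$-checkpoints exist for all large $j$, then every limit pair of a minimizing sequence minimizes $\underline J{}_r^{\mathcal T}$ on $\Omega(a)$.*

*Proof* Let $T_j$ be the checkpoints and $\gamma$ the limit pair. By (2), $J_r^{T_j}(\gamma)\le V+1/j$. Since $T_j\to\infty$, it follows that $\underline J{}_r^{\mathcal T}(\gamma)\le V$. □

## 4 Dependence of the Cost on the Rate

Put $q_r=rw_r=-\dot w_r$. Let $\pi_r$ be the probability measure on $[0,\infty]$ with density $q_r$ on $[0,\infty[$ and mass $w_r(\infty)=e^{-\|r\|}$ at infinity. Integration by parts gives

$$J_r^T(\gamma)=w_r(T)G_\gamma(T)+\int_0^TG_\gamma q_r\,dt=\int G_\gamma(\min\{t,T\})\,d\pi_r(t).\tag{3}$$

If $G_\gamma$ is bounded below, then

$$\underline J_r(\gamma)=w_r(\infty)\liminf_{T\to\infty}G_\gamma(T)+\int_0^\infty G_\gamma q_r\,dt .\tag{4}$$

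The same formula holds for upper limits, and along any unbounded set of horizons.

**Theorem 4.1** *If $|G_\gamma|\le M$, then $|J_r^T(\gamma)-J_z^T(\gamma)|\le2M\|r-z\|$ for all $r,z\in\mathcal R$ and $T\ge0$.*

*Proof* Suppose first that $r\ge z$, and let $d=\|r-z\|$. Then $\pi_r\ge e^{-d}\pi_z$, so the total variation of $\pi_r-\pi_z$ is at most $2(1-e^{-d})\le2d$. Now use (3). In general, compare both rates with $\min\{r,z\}$. □

The next theorem describes a short pulse in the rate.

**Theorem 4.2** *Let $\varepsilon,s>0$ and $\theta=1-e^{-s}$. Let $0\le T<S$ satisfy $\int_T^S\psi<\varepsilon$. For $r\in\mathcal R$, put*

$$r'=r+\frac{s}{S-T}\,\mathbf 1_{[T,S]} .$$

*There is $\beta>0$, depending on $r$ only through $r|_{[0,S]}$, with the following property. If $z\in B(r',\beta)$ and $z=r$ on $]S,\infty[$, then there are $\kappa\in\,]0,1-\theta/2[$ and $h:\Omega\to\mathbb R$ such that, on $\Omega$,*

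$$J_z^{t}=\kappa J_r^{t}+(1-\kappa)h\quad(t\ge S),\qquad |h-J_r^T|\le\varepsilon,\qquad|J_z^T-J_r^T|\le\varepsilon.\tag{5}$$

*For $z=r'$ one has $\kappa=1-\theta$ and $J_z^T=J_r^T$.*

*Proof* Let $\kappa=w_z(S)/w_r(S)$. Since $w_z=\kappa w_r$ on $[S,\infty[$,

$$J_z^t(\gamma)=\kappa J_r^t(\gamma)+\int_0^S(w_z-\kappa w_r)F_\gamma\qquad(t\ge S).\tag{6}$$

For $\kappa<1$, put $\varphi_z=(w_z-\kappa w_r)/(1-\kappa)$ and $h(\gamma)=\int_0^S\varphi_zF_\gamma$.

If $z=r'$, then $\kappa=e^{-s}$, $\varphi_z=w_r$ on $[0,T]$, and $0\le\varphi_z\le1$ on $[T,S]$. Thus $|h-J_r^T|\le\int_T^S\psi<\varepsilon$. Near $r'$, the number $\kappa$ and the functions $w_z,\varphi_z\in C[0,S]$ depend continuously on $z|_{[0,S]}$. By (A6), the required inequalities persist, uniformly on $\Omega$. □

We use three facts about complete separable metric spaces [14, 21.6, 8.26, 8.41].

- Projections of Borel sets have the Baire property, and sets with this property form a σ-algebra.
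- A nonmeagre set with the Baire property is comeagre in some nonempty open set.
- A comeagre subset of a product has comeagre sections over a comeagre set of first coordinates (the Kuratowski–Ulam theorem).

Fix $a\in X_0$ and write $V(r)=\inf_{\Omega(a)}\underline J_r$.

**Theorem 4.3** *For all $c\in\mathbb R$ and $T\ge0$, the sets*

$$Y(c,T)=\{r:\ \underline J_r(\gamma)<c\text{ and }J_r^T(\gamma)<c\text{ for some }\gamma\in\Omega(a)\}$$

*and $\{r:V(r)<c\}$ have the Baire property.*

*Proof* Let $K$ be the closure of $\{G_\gamma:\gamma\in\Omega(a)\}$ under locally uniform convergence. By (A6), $K$ is compact and metrizable, and its elements are locally absolutely continuous.

Define $J_r^T(G)$ for $G\in K$ by (3). This function is continuous in $(r,G)$ for fixed $T$, and continuous in $T$. Its lower limit can be taken along the rationals, so it is Borel on $\mathcal R\times K$.

By Theorem 3.1, for each $G\in K$ there is $\gamma\in\Omega(a)$ with $F_\gamma\le\dot G$ a.e. Hence replacing $\Omega(a)$ by $K$ does not change $Y(c,T)$, which is therefore the projection of a Borel set. Finally, $\{V<c\}$ is the union of the sets $Y(c,T)$ over rational $T$. □

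## 5 Existence of a Lower-Limit Optimal Solution

We can now prove the main result. It requires nothing beyond the standing assumptions.

**Theorem 5.1** *Fix $a\in X_0$. Exactly one of the following holds:*

1. *$V(r)=+\infty$ for generic $r$;*
2. *$V(r)=-\infty$ for generic $r$;*
3. *for generic $r$, the value $V(r)$ is finite, a lower-limit optimal pair exists, and every limit pair of a minimizing sequence is lower-limit optimal.*

*In particular, the rates for which the value is finite but not attained form a meagre set.*

*Proof* For $S>0$, identify $\mathcal R$ with $\mathcal R_S\times\mathcal R^S$ by restricting rates to $[0,S]$ and to $]S,\infty[$.

*Step 1. A zero–one law.* Let $E$ be one of the sets $\{V=+\infty\}$, $\{V=-\infty\}$, $\{V\in\mathbb R\}$. It has the Baire property by Theorem 4.3. Identity (6) holds for any two rates that agree after $S$, and its last term is bounded on $\Omega$. Hence, for every $S$, we can write $E=\mathcal R_S\times E^S$.

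Suppose that $E$ is nonmeagre, so that it is comeagre in a ball $B(r_0,3\delta)$. For all large $S$, this ball contains $B(r_0|_{[0,S]},\delta)\times B(0,\delta)$. By the Kuratowski–Ulam theorem, $E^S$ is comeagre in $B(0,\delta)\subset\mathcal R^S$. So $E$ is comeagre in $\mathcal R_S\times B(0,\delta)$. As $S$ runs through the large integers, these open sets cover $\mathcal R$. Thus $E$ is comeagre, and exactly one of the three sets is comeagre.

*Step 2. Reduction to checkpoints.* Take $\mathcal T=[0,\infty[$. Let $N_j$ be the set of rates with finite value and no $j$-checkpoint. By Theorem 3.2, it remains to show that each $N_j$ is meagre.

It suffices to find, in every nonempty open set $O$, a nonempty open set $O'$ such that $N_j\cap O'$ is meagre. Indeed, the union of all such sets $O'$ is then open and dense, and countably many of them cover it. If $\{V\in\mathbb R\}\cap O$ is meagre, take $O'=O$. Assume from now on that it is not.

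*Step 3. One horizon for many rates.* Put $\varepsilon=1/(10j)$. For some rational $v$, the set $\{|V-v|<\varepsilon\}\cap O$ is nonmeagre. Hence there is a ball $B(r_0,3s)\subset O$ such that

$$|V(z)-v|<\varepsilon\quad\text{for generic }z\in B(r_0,3s).\tag{7}$$

Let $\theta=1-e^{-s}$. For rational $c$ and rational $T\ge j$, define

$$E(c,T)=\{r\in Y(c,T):\ V(r)>c-\theta\varepsilon,\ |V(r)-v|<\varepsilon\}.$$

These countably many sets have the Baire property, and they cover $\{|V-v|<\varepsilon\}$. To see the latter, choose a rational $c\in\,]V(r),V(r)+\theta\varepsilon[$, then a pair with $\underline J_r<c$, and then a rational $T\ge j$ at which its partial cost is below $c$.

So some $E(c,T)$ is comeagre in a nonempty open set $O_1\subset B(r_0,s)$. Fix these $c$ and $T$, and note that $c<v+2\varepsilon$.

*Step 4. Adding a pulse.* Choose $S>T$ with $\int_T^S\psi<\varepsilon$, and shrink $O_1$ to a product $O_S\times O^S$ of nonempty open sets. By the Kuratowski–Ulam theorem, there is $p\in O_S$ such that $(p,\sigma)\in E(c,T)$ for generic $\sigma\in O^S$. Let $p'=p+s\mathbf 1_{[T,S]}/(S-T)$, take $\beta\le s$ from Theorem 4.2, and put

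$$O'=B(p',\beta)\times O^S\subset B(r_0,3s).$$

A generic $z=(p'',\sigma)\in O'$ satisfies both $|V(z)-v|<\varepsilon$ and $r:=(p,\sigma)\in E(c,T)$. We show that $T$ is a $j$-checkpoint for every such $z$.

By (5), $\underline J_z=\kappa\underline J_r+(1-\kappa)h$. The pair that witnesses $r\in Y(c,T)$ gives

$$V(z)<\kappa c+(1-\kappa)(c+\varepsilon).$$

Let $\gamma\in\Omega(a)$ satisfy $\underline J_z(\gamma)<V(z)+\theta\varepsilon$. Since $\underline J_r(\gamma)\ge V(r)>c-\theta\varepsilon$,

$$\kappa(c-\theta\varepsilon)+(1-\kappa)h(\gamma)<\kappa c+(1-\kappa)(c+\varepsilon)+\theta\varepsilon .$$

As $1-\kappa>\theta/2$, this yields $h(\gamma)<c+5\varepsilon$. Therefore

$$J_z^T(\gamma)\le h(\gamma)+2\varepsilon<c+7\varepsilon<v+9\varepsilon<V(z)+1/j .$$

Hence $N_j\cap O'$ is meagre. □

The next theorem gives a test for the third alternative that involves only the undiscounted problem. It also covers the two notions of optimality introduced in [3].

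**Theorem 5.2** *Assume that*

$$\inf_{\gamma\in\Omega(a)}\inf_{T\ge0}G_\gamma(T)>-\infty\qquad\text{and}\qquad\sup_{T\ge0}G_{\bar\gamma}(T)<\infty\ \text{ for some }\bar\gamma\in\Omega(a).\tag{8}$$

*Then a lower-limit optimal pair exists for generic $r$. Moreover:*

1. *if $\lim_TG_\gamma(T)$ exists, finite or not, for each $\gamma\in\Omega(a)$, then this pair is almost strongly optimal and overtaking optimal;*
2. *if the Lebesgue integral of $F_\gamma$ over $[0,\infty[$ exists for each $\gamma\in\Omega(a)$, then it is also classical optimal.*

*Proof* By (3), $V(r)$ is finite for every $r$, so the third alternative of Theorem 5.1 holds. In case 1, formula (4) and its analog for upper limits give $\underline J_r=\overline J_r$. In case 2, the lower bound in (8) forces the negative part of each $F_\gamma$ to be summable. The Lebesgue integral of $w_rF_\gamma$ then exists and equals $\underline J_r(\gamma)$. □

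In particular, suppose that one pair has a summable cost. Then an $L^1$ bound on the negative parts of the $F_\gamma$ gives a classical optimal pair for generic $r$. Neither a minorant nor uniform integrability on the half-line is needed.

**Example 5.1** The exceptional set can be dense. Let $\dot x=u(1-x)$, $u\in[0,1]$, $x\in[0,1]$, $a=0$ and $F=u^2-u(1-x)$. The negative part of $F_\gamma$ is at most $\dot x$, so a classical optimal pair exists for generic $r$.

Now let $r=0$ on $[S,\infty[$; such rates are dense. Every pair has $x(S)<1$. Its cost after $S$, divided by $w_r(S)$, is

$$\int_S^\infty u^2dt-x(\infty)+x(S)>-(1-x(S)).$$

The continuations $u=N^{-2}\mathbf 1_{[S,S+N^3]}$ approach this bound, so no optimal pair exists.

## 6 Existence of a Weakly Overtaking Optimal Solution

Subtracting a locally summable function of $t$ from $F$ preserves (A1)–(A6) and all differences of partial costs. Moreover, if $\underline J{}_r^{\mathcal T}(\gamma^*)$ is finite, then

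$$\liminf_{T\to\infty}\big(J_r^T(\gamma^*)-J_r^T(\gamma)\big)\le\underline J{}_r^{\mathcal T}(\gamma^*)-\underline J{}_r^{\mathcal T}(\gamma).\tag{9}$$

These two observations allow us to treat divergent costs.

### 6.1 Case of a Time-Dependent System

A pair $\bar\gamma\in\Omega(a)$ has *bounded regret* iff there is $C$ with $G_{\bar\gamma}(T)\le G_\gamma(T)+C$ for all $\gamma\in\Omega(a)$ and $T\ge0$. Such pairs correspond to the good programs of Gale [2].

**Theorem 6.1** *If $\Omega(a)$ contains a pair of bounded regret, then for generic $r$ it contains a weakly overtaking optimal pair.*

*Proof* The integrand $F-F_{\bar\gamma}(t)$ satisfies (8). Apply Theorem 5.2 and (9). □

**Remark 6.1** The hypothesis cannot simply be omitted. Let $\dot x=u\in[0,1]$, $x\le1$, $\dot y=ut/(1+t)$, $x(0)=y(0)=0$ and $F=-y$. The limits $y(\infty)$ have the unattained supremum $1$. For every $r\in\mathcal R$, a pair with a larger $y(\infty)$ is better by an amount that tends to infinity.

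Under the following conditions, one small exceptional set serves all initial states.

- **(A7)** There is $C_0\ge0$ such that, for any $\gamma,\gamma'\in\Omega$ and $S\ge0$, some $\gamma''\in\Omega$ coincides with $\gamma$ on $[0,S]$ and satisfies $\int_S^TF_{\gamma''}\le\int_S^TF_{\gamma'}+C_0$ for all $T\ge S$.
- **(A8)** For each $\varepsilon>0$ there is $\delta>0$ such that, if $a,b\in X_0$, $|a-b|<\delta$ and $\gamma\in\Omega(a)$, then some $\gamma'\in\Omega(b)$ satisfies $G_{\gamma'}\le G_\gamma+\varepsilon$.

Condition (A7) holds if $F$ is bounded and, at any moment, one can pass from any trajectory to any other within a fixed time. Condition (A8) is automatic when $X_0$ is finite.

A set $E\subset\mathcal R$ is *porous* iff there are $\alpha,s_0>0$ such that each ball $B(r,s)$ with $r\in E$ and $0<s\le s_0$ contains a ball of radius $\alpha s$ disjoint from $E$. A countable union of porous sets is *σ-porous*. Such a set is meagre.

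**Theorem 6.2** *Assume (A7) and (A8). For every $r$ outside a σ-porous set, each $\Omega(a)$, $a\in X_0$, contains a weakly overtaking optimal pair.*

*Proof* *Step 1. Normalization.* By Theorem 3.1, some $\gamma_N$ minimizes $G_\gamma(N)$ on $\Omega$. Let $\gamma\in\Omega$ and $S\le T\le N$. Use (A7) to switch from $\gamma_N$ to $\gamma$ at $S$, and back at $T$. Minimality gives

$$\int_S^TF_{\gamma_N}\le\int_S^TF_\gamma+2C_0 .$$

A limit pair $\bar\gamma$ of $\{\gamma_N\}$ satisfies this inequality for all $S\le T$. Subtract $F_{\bar\gamma}$ from $F$ and put $C=2C_0$. Then

$$G_\gamma(T)-G_\gamma(S)\ge-C\qquad(\gamma\in\Omega,\ S\le T).\tag{10}$$

By (A7) with $S=0$, every $\Omega(a)$ contains a pair with $G_\gamma\le C$.

For an infinite $\mathcal T\subset\mathbb N$, let $\underline V{}^{\mathcal T}(a,r)$ and $\overline V{}^{\mathcal T}(a,r)$ be the infima over $\Omega(a)$ of the lower and upper limits of $J_r^T$ along $\mathcal T$. Both lie in $[-C,C]$. By (4) and (10),

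$$\|r\|\le j,\quad\underline J{}_r^{\mathcal T}(\gamma)\le C+1\quad\Longrightarrow\quad|G_\gamma|\le M_j:=e^j(2C+1).\tag{11}$$

By Theorem 4.1, both values are $2M_j$-Lipschitz in $r$ on $\{\|r\|\le j\}$. By (A8) and (3), they are continuous in $a$, uniformly in $r$.

*Step 2. Common horizons.* Enumerate the triples $(a,r,1/k)$, where $k\in\mathbb N$ and $(a,r)$ runs through a countable dense subset of $X_0\times\mathcal R$. Start with $\mathcal T_1=\mathbb N$. For the $i$th triple, choose $\gamma\in\Omega(a)$ with

$$\underline J{}_r^{\mathcal T_i}(\gamma)<\underline V{}^{\mathcal T_i}(a,r)+1/k .$$

Then choose an infinite $\mathcal T_{i+1}\subset\mathcal T_i$ along which $J_r^T(\gamma)$ converges to this lower limit.

Let $\mathcal T$ be an infinite set with $\mathcal T\setminus\mathcal T_i$ finite for all $i$. At the $i$th triple,

$$\overline V{}^{\mathcal T}\le\underline V{}^{\mathcal T_i}+1/k\le\underline V{}^{\mathcal T}+1/k .$$

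By continuity, $\overline V{}^{\mathcal T}=\underline V{}^{\mathcal T}$ everywhere. Denote the common value by $V(a,r)$.

Fix $r$ and $\delta>0$. At the points of a sufficiently fine finite net in $X_0$, choose pairs that nearly minimize the upper limit along $\mathcal T$. Transfer them to the other initial states by (A8). It follows that, for all large $T\in\mathcal T$,

$$\text{every }\Omega(a)\text{ contains a pair with }\max\{\underline J{}_r^{\mathcal T},J_r^T\}\le V(a,r)+\delta.\tag{12}$$

*Step 3. Porosity.* Let $E_j$ be the set of rates with $\|r\|\le j-1$ for which some $a\in X_0$ has no $j$-checkpoint in $\mathcal T$. Put $\varepsilon=1/(8j)$ and $M=M_j$. Let $r\in E_j$ and $0<s\le\varepsilon/(4M)$, so that $\theta=1-e^{-s}\in[s/2,s]$.

Choose $T\ge j$ as in (12) with $\delta=\theta\varepsilon$, and form $r'$ as in Theorem 4.2. Let $z\in B(r',\theta\varepsilon/(2M))$. Then $\|z-r\|<2s$ and $\|z\|\le j$. For pairs with $|G_\gamma|\le M$, the partial costs for $z$ and $r'$ differ by at most $\theta\varepsilon$.

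Fix $a$ and write $V=V(a,r)$. The pair in (12), together with (5) and (11), gives $V(a,z)\le V+3\theta\varepsilon$. Suppose that $\gamma\in\Omega(a)$ and $\underline J{}_z^{\mathcal T}(\gamma)<V(a,z)+\theta\varepsilon$. Then $|G_\gamma|\le M$ by (11), and

$$(1-\theta)V+\theta h(\gamma)\le\underline J{}_{r'}^{\mathcal T}(\gamma)\le V+5\theta\varepsilon .$$

Consequently,

$$J_z^T(\gamma)\le h(\gamma)+2\varepsilon\le V+7\varepsilon\le V(a,z)+4Ms+7\varepsilon\le V(a,z)+1/j .$$

Thus the ball $B(r',s\varepsilon/(4M))\subset B(r,2s)$ misses $E_j$, and $E_j$ is porous. For $r\notin\bigcup_jE_j$, Theorem 3.2 and (9) give the assertion. □

**Example 6.1** Consider the advertising model $\dot x=u-x$, with $u\in[0,1]$ and $A(t)=X_0=[0,1]$. Let $F=c(t,u)-p(t,x)$, where $c$ and $p$ are continuous, $c$ is convex in $u$, and $p$ is Lipschitz in $x$, uniformly in $t$. Two trajectories with the same control approach each other exponentially, so reusing a control verifies (A7) and (A8). Theorem 6.2 applies although the revenue $p$ need not be concave in $x$, periodic in $t$, or convergent as $t\to\infty$.

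### 6.2 Case of an Autonomous System

Assume that:

- **(A9)** The data $f,F,U$ do not depend on $t$, and $A(t)=X_0$ for all $t$. There is a bounded function $\tau$, with $\tau(d)\to0$ as $d\to0$, such that any $a\in X_0$ can be steered to any $b\in X_0$ in time at most $\tau(|a-b|)$.

**Theorem 6.3** *Under (A9), there is a positive function $\rho$, depending on the problem and tending to zero at infinity, with the following property. If $r\in\mathcal R$, the function $w_r$ is convex, and*

$$w_r(t)-w_r(\infty)\ge\rho(t)\quad\text{for all large }t,$$

*then every $\Omega(a)$ contains a weakly overtaking optimal pair.*

**Remark 6.2** Choose positive $t_k\uparrow\infty$ with $\rho\le4^{-k}$ on $[t_k,\infty[$. For every $\varepsilon\in\,]0,1[$, the theorem applies to

$$w(t)=1-\varepsilon+\varepsilon\sum_{k\ge1}2^{-k}e^{-t/t_{k+1}} .$$

So it suffices to mix the undiscounted criterion with an arbitrarily small amount of exponential discounting at suitable constant rates.

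The normalization in Step 1 below is standard; compare [8, 9]. The function $W$ of Step 2 is a Cesàro analog of the vanishing-discount limit studied in [15].

*Proof of Theorem 6.3* *Step 1. Normalization.* An *arc* is a solution of the system on a bounded interval. Every arc can be prolonged to $[0,\infty[$, and $F$ is bounded on the compact set $\operatorname{Gr}U$.

Subtract from $F$ the infimum of the mean costs of closed arcs of positive length. Let $M$ bound the new $|F|$, and put $C=M\sup\tau$. Closed arcs now have nonnegative cost, so by (A9) every arc costs at least $-C$. Hence each $G_\gamma$ either is bounded or tends to $+\infty$.

Run many times through a closed arc of mean cost less than $1/N$, and cut the result into pieces of length $N$. Some piece costs at most $1$, so its initial parts cost at most $C+1$. Prolonging these pieces and taking a limit pair gives a pair with $G_\gamma\le C+1$. By (A9), every $\Omega(a)$ contains a pair with bounded $G_\gamma$.

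*Step 2. The loss.* Define

$$\Lambda(\gamma)=\limsup_{T\to\infty}\frac1T\int_0^TG_\gamma\,dt,\qquad W(a)=\inf_{\Omega(a)}\Lambda\in\mathbb R .$$

Placing an arc before a pair adds the cost of the arc to $\Lambda$. Therefore $|W(a)-W(b)|\le M\tau(|a-b|)$, and the *loss*

$$D_\gamma(T)=G_\gamma(T)+W(x(T))-W(x(0))$$

is nondecreasing, with $D_\gamma(0)=0$. It is bounded iff $G_\gamma$ is bounded. Also,

$$\Lambda(\gamma)=W(x(0))+D_\gamma(\infty)-\liminf_{T\to\infty}\frac1T\int_0^TW(x)\,dt.\tag{13}$$

*Step 3. An upper bound for averages of $W$.* Let $D_\gamma(\infty)<\infty$ and $\delta>0$. We claim that there is $H\ge0$ with

$$\int_S^{S+L}W(x)\,dt\le\delta L+H\qquad(S,L\ge0).\tag{14}$$

Otherwise, the Lipschitz function $\varphi(t)=\int_0^t(W(x)-\delta)$ has arbitrarily large increments on every half-line. Choose $k\le t_k'<t_k$ with $\varphi(t_k)-\varphi(t_k')\ge k$, and let $s_k$ minimize $\varphi$ on $[t_k',t_k]$. Then $t_k-s_k\to\infty$.

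Let $\tilde\gamma=(\tilde x,\tilde u)$ be a limit pair of the shifts $\gamma(s_k+\cdot)$. By the choice of $s_k$, we have $\int_0^TW(\tilde x)\ge\delta T$ for all $T$. Its loss is zero, by (2) and the convergence of $D_\gamma$. Now (13) gives $\Lambda(\tilde\gamma)\le W(\tilde x(0))-\delta$, a contradiction.

*Step 4. A lower bound along selected pairs.* For each $\varepsilon>0$ there is $H(\varepsilon)\ge0$ such that every $\Omega(a)$ contains a pair with

$$D_\gamma(\infty)\le\varepsilon,\qquad\int_0^LW(x)\,dt\ge-\varepsilon L-H(\varepsilon)\quad(L\ge0).\tag{15}$$

Indeed, choose $\gamma\in\Omega(a)$ with $\Lambda(\gamma)<W(a)+\varepsilon/2$. By (14), the lower limit in (13) is nonpositive. Hence $D_\gamma(\infty)<\varepsilon/2$, and that lower limit exceeds $-\varepsilon/2$. This proves (15) with a constant that depends on $a$.

Steering first from a nearby state $b$ to $a$ increases the loss by at most $2M\tau(|a-b|)$. It changes the integrals in (15) by a bounded amount. A finite cover of $X_0$ now gives a uniform constant.

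*Step 5. The choice of $\rho$.* Choose a positive function $\varepsilon(t)\to0$ so slowly that $H(\varepsilon(t))\le\sqrt t$ for large $t$. Put

$$\rho(t)=\max\big\{(1+t)^{-1},\sqrt{\varepsilon(t)}\big\}.$$

Let $w=w_r$ satisfy the hypotheses. Write $\eta=w-w(\infty)$, and let $q$ be the right derivative of $-w$, which is nonincreasing. There are $S_k\to\infty$ with

$$q(S_k)\le S_k^{-2/3}\eta(S_k).$$

Otherwise $\eta(t)=O(\exp(-3t^{1/3}))$, contrary to $\eta\ge\rho$.

For bounded measurable $\varphi$, define the average

$$\langle\varphi\rangle_k=\frac1{\eta(S_k)}\int_{S_k}^\infty\varphi q\,dt .$$

The superlevel sets of $q$ in $[S_k,\infty[$ are intervals starting at $S_k$. Integrating over the levels shows that, for $H\ge0$,

$$\int_{S_k}^{S_k+L}\varphi\le\delta L+H\ \text{ for all }L\ge0\quad\Longrightarrow\quad\langle\varphi\rangle_k\le\delta+HS_k^{-2/3}.\tag{16}$$

Together with (14), this gives

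$$\limsup_k\,\langle W(x)\rangle_k\le0\quad\text{whenever }D_\gamma(\infty)<\infty.\tag{17}$$

*Step 6. The optimal pair.* By (2), the continuity of $W$ and Fatou's lemma, the functional

$$\Phi(\gamma)=w(\infty)D_\gamma(\infty)+\int_0^\infty G_\gamma q\,dt$$

attains a finite minimum on $\Omega(a)$ at some $\gamma^*=(x^*,u^*)$.

Put $\varepsilon_k=\varepsilon(S_k)$. Let $\gamma_k=(x_k,u_k)$ follow $\gamma^*$ up to $S_k$ and then follow a pair satisfying (15) with $\varepsilon_k$. Then $D_{\gamma_k}\le D_{\gamma^*}+\varepsilon_k$. Since $G_\gamma=W(a)+D_\gamma-W(x)$,

$$0\le\Phi(\gamma_k)-\Phi(\gamma^*)\le\varepsilon_k+\eta(S_k)\big(\langle W(x^*)\rangle_k-\langle W(x_k)\rangle_k\big).$$

For large $k$, (15) and (16) give $\langle W(x_k)\rangle_k\ge-\varepsilon_k-S_k^{-1/6}$. Also $\varepsilon_k/\eta(S_k)\le\sqrt{\varepsilon_k}$. Hence

$$\liminf_k\,\langle W(x^*)\rangle_k\ge0.\tag{18}$$

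Let $\gamma\in\Omega(a)$. If its loss is unbounded, then $J_r^T(\gamma)\to+\infty$, while $J_r^T(\gamma^*)$ stays bounded. Otherwise, (3) gives

$$J_r^T(\gamma^*)-J_r^T(\gamma)=\Phi(\gamma^*)-\Phi(\gamma)+w(\infty)\big(W(x(T))-W(x^*(T))\big)+o(1).$$

By (17) and (18), the averages $\langle\cdot\rangle_k$ of this function have a nonpositive upper limit. Its lower limit as $T\to\infty$ is therefore nonpositive. □

Example 2.1 satisfies (A9). It shows that a lower bound on $w_r-w_r(\infty)$ cannot be omitted.

## 7 Existence of an Upper-Limit Optimal Solution

Theorem 5.1 does not extend to upper-limit, almost strong, classical or overtaking optimality. To rule out all four for a pair $\gamma$, it suffices to find $\gamma'\in\Omega(a)$ such that

$$F_{\gamma'}(t)=0\ \text{ for large }t\qquad\text{and}\qquad\overline J_r(\gamma')<\overline J_r(\gamma).\tag{19}$$

**Example 7.1** Let $(x,y)\in[0,1]^2$, $x(0)=y(0)=0$, and

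$$\dot x=u\in[-1,1],\qquad\dot y=v\,(2x-1)_+(1-y),\quad v\in[0,1],\qquad F=\dot x-\tfrac14\dot y .$$

The standing assumptions hold, and $G_\gamma=x-y/4\in[-\frac14,1]$.

Every pair has $\limsup G_\gamma>-\frac14$. This is clear if $y(\infty)<1$. If $y(\infty)=1$, then $x>\frac12$ at arbitrarily large times, since $y<1$ at finite times. In that case $\limsup G_\gamma\ge\frac14$.

Let $\gamma'$ follow $\gamma$ up to $S$, move to $x=1$, raise $y$ above $1-\varepsilon$, return to $x=0$, and rest. By (4) for upper limits,

$$\overline J_r(\gamma)-\overline J_r(\gamma')\ge w_r(\infty)\Big(\limsup G_\gamma+\frac{1-\varepsilon}4\Big)-2\int_S^\infty q_r\,dt .$$

This is positive for small $\varepsilon$ and large $S$. Thus, for *every* $r\in\mathcal R$, no pair is optimal in any of the four senses.

Call the problem *convex* iff, for any $\gamma_0,\gamma_1\in\Omega(a)$ and $\lambda\in[0,1]$, some $\gamma\in\Omega(a)$ satisfies $G_\gamma\le(1-\lambda)G_{\gamma_0}+\lambda G_{\gamma_1}$. This holds for linear dynamics with jointly convex constraints and running cost.

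**Theorem 7.1** *If the problem is convex and satisfies (8), then an upper-limit optimal pair exists for a dense set of rates.*

*Proof* We use the Bishop–Phelps theorem [10] in the following form. Let $Z$ be a nonempty closed convex subset of a real Banach space. Then every continuous linear functional bounded below on $Z$ is a norm limit of functionals that attain their minimum on $Z$.

Fix $r$. Divide $[0,\infty[$ into consecutive bounded intervals $I_1,I_2,\dots$ with $\int_{I_k}\psi\to0$. Let $m_k(\gamma)$ be the mean of $G_\gamma$ over $I_k$, so that $\limsup_km_k(\gamma)=\limsup_TG_\gamma(T)$. Let $\mathbf c$ be the space of convergent real sequences, and put

$$Z=\Big\{(\alpha,g)\in\mathbb R\times\mathbf c:\ \text{for some }\gamma\in\Omega(a),\ \ \alpha\ge\int_0^\infty G_\gamma q_r\ \text{ and }\ g_k\ge m_k(\gamma)\text{ for all }k\Big\}.$$

This set is nonempty and convex. It is closed by (2) and Fatou's lemma. The functional $\alpha+w_r(\infty)\lim g$ is bounded below on $Z$. Hence there is an arbitrarily close functional

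$$\ell(\alpha,g)=b_0\alpha+\sum_{k\ge1}b_kg_k+b_\infty\lim g,\qquad\sum_k|b_k|<\infty,$$

that attains its minimum on $Z$. Closeness gives $b_0,b_\infty>0$. All $b_k$ are nonnegative, because $Z$ is stable under adding nonnegative sequences.

Put $q=b_0q_r+\sum_kb_k\mathbf 1_{I_k}/|I_k|$ and $w(t)=b_\infty+\int_t^\infty q$. Multiplying $\ell$ by a number close to $1$, we may assume that $w(0)=1$. Then $w=w_z$ for $z=q/w\in\mathcal R$. The rate $z$ is close to $r$, since $q$ is close to $q_r$ in $L^1$, $w$ is uniformly close to $w_r$, and $w_r(\infty)>0$. By (4) for upper limits,

$$\overline J_z(\gamma)=b_0\int_0^\infty G_\gamma q_r+\sum_kb_km_k(\gamma)+b_\infty\limsup_km_k(\gamma).$$

A pair $\gamma^*$ associated with a minimum point of $\ell$ therefore satisfies $\overline J_z(\gamma^*)\le\min_Z\ell$.

Conversely, let $\overline J_z(\gamma)<\infty$, so that $G_\gamma$ is bounded. Put $g_k^N=m_k(\gamma)$ for $k\le N$ and $g_k^N=\sup_{i\ge k}m_i(\gamma)$ for $k>N$. The points $(\int_0^\infty G_\gamma q_r,\,g^N)$ belong to $Z$, and the values of $\ell$ at them tend to $\overline J_z(\gamma)$. Hence $\min_Z\ell\le\overline J_z(\gamma)$, and $\gamma^*$ is upper-limit optimal for $z$. □

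**Example 7.2** The dense set in Theorem 7.1 can be meagre. Let $\dot x=u$, $|u|\le1$, $|x|\le1$, $a=0$ and $F=u\sin t+x\cos t$. This problem is linear and controllable, and $G_\gamma(T)=x(T)\sin T$.

Put $I_k=[2k\pi+\frac14,2k\pi+\frac13]$ and $L_k=[2k\pi-3,2k\pi+3]$. The rates that satisfy $\int_{I_k}r>200\int_{L_k\setminus I_k}r$ for infinitely many $k$ form a dense $G_\delta$ set. Fix such a rate. For infinitely many $k$,

$$\int_{I_k}q_r>100\int_{L_k\setminus I_k}q_r .$$

Suppose that $\gamma=(x,u)$ is optimal in one of the four senses. It cannot be improved on $L_k$ with the same end states, since this would lower all later partial costs by a fixed amount. Compare it with a trajectory that has the same end states and equals $-1$ on $I_k$. For the indices $k$ above, (3) gives

$$\int_{I_k}(x+1)\sin t\;q_r\,dt\le2\int_{L_k\setminus I_k}q_r<\frac1{50}\int_{I_k}q_r .$$

As $\sin t>\frac15$ on $I_k$, we have $x<-0.9$ somewhere in $I_k$. Hence $x(2k\pi-\frac14)<-0.3$ and $G_\gamma(2k\pi-\frac14)>0.06$.

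Let $\gamma'$ follow $\gamma$ up to $S$, move to $0$, and rest. Then

$$\overline J_r(\gamma)-\overline J_r(\gamma')\ge0.06\,w_r(\infty)-2\int_S^\infty q_r>0$$

for large $S$, which is (19). So, for generic $r$, no pair is optimal in any of the four senses.

## 8 Concluding Remarks

The lower and upper limits proposed for study in [3] have different existence theories. Under (A1)–(A6), a finite lower-limit value is attained for a generic summable rate. Under (8), the upper limit is attained for a dense set of rates in convex problems, and possibly for no rate in nonconvex ones. Among the six notions of Definition 2.1, condition (8) guarantees generic existence for exactly two: lower-limit optimality and weakly overtaking optimality.

The generic theorems make no assertion about a prescribed rate such as $r=0$. Examples 2.1 and 5.1 show that this limitation is unavoidable. Theorem 6.3 does treat prescribed discount factors, but its threshold $\rho$ depends on the problem. We have not determined the best threshold for particular classes of systems.
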